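# POPULATIONS FOR WHICH A POSITIVE MIXTURE OF RIDGE ESTIMATORS OF THE INVERSE COVARIANCE MATRIX IS ASYMPTOTICALLY UNIMPROVABLE

Claude

*Autonomous unpublished manuscript*

In this paper we find all limit spectra for which the asymptotically best estimator of $\Sigma^{-1}$, among functions of the sample covariance matrix $C$, is a mixture of ridge estimators with non-negative weights. Throughout, the loss is quadratic, the eigenvalues of $\Sigma$ stay in a fixed segment of $(0,\infty)$, and the ratio $n/N$ of dimension to sample size tends to $y\in(0,1)$.

The setting is that of Serdobolskii [1, Chapter 5]. By a *spectrum* we mean a probability distribution with compact support in $(0,\infty)$. The eigenvalue distributions of $\Sigma$ and $C$ converge to spectra $F_0$ and $F_y$. Put $g(z)=\int(z-u)^{-1}dF_y(u)$ and $\Lambda_j=\int u^jdF_0(u)$. A generalized ridge estimator is $\Gamma(C)=\int_{t\ge0}(I+tC)^{-1}d\eta(t)$, where $\eta$ has finite variation. Under the conditions of [1], its risk $\mathbf E\,n^{-1}\mathrm{tr}\,(\Sigma^{-1}-\Gamma(C))^2$ tends to

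$$R(\Gamma)=R^{\rm opt}+\int(\Gamma-\Gamma^{\rm opt})^2dF_y,\qquad \Gamma^{\rm opt}(u)=\frac{1-y}{u}+2y\,\mathrm{Re}\,g(u),\tag{1}$$

where $R^{\rm opt}=\Lambda_{-2}-\int(\Gamma^{\rm opt})^2dF_y$. We take (1) as the definition of $R(\Gamma)$ for any continuous $\Gamma$. We call $\Gamma$ *unimprovable* for $(F_0,y)$ if $\Gamma=\Gamma^{\rm opt}$ on the support of $F_y$.

The formula for $\Gamma^{\rm opt}$ does not show whether it is itself a ridge mixture. One case where it is appears in [1]. In the *$\rho$-model*, the eigenvalues of $\Sigma^{-1}$ follow the Marchenko–Pastur law with ratio $\rho\in(0,1)$ and mean $1/\kappa$, and the single ridge

$$\Gamma(u)=(\rho+y)/(\rho u+\kappa y)\tag{2}$$

is unimprovable. We ask for which populations, and at which sample sizes, an unimprovable function exists in the class $\mathfrak K^+$ of functions

$$\Gamma(u)=c+\int_{[0,\infty)}\frac{d\mu(b)}{u+b},\qquad c\ge0,\quad\mu\ge0,\quad\int\frac{d\mu(b)}{1+b}<\infty .\tag{3}$$

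This class consists of the generalized ridge functions with non-decreasing $\eta$ and their pointwise limits. The answers are as follows.

1/. A function in $\mathfrak K^+$ is unimprovable for exactly one spectrum if it satisfies two explicit inequalities, and for none otherwise (Theorem 1). This property characterizes positive ridge mixtures in the sense of Theorem 2.

2/. If some function in $\mathfrak K^+$ is unimprovable for $F_0$ at one ratio $y$, the same is true at every larger ratio below 1. It is true at all ratios exactly when $F_0$ is a point mass or the equilibrium distribution of a hyperbolically completely monotone weight (Theorem 3).

3/. Apart from point masses, only the $\rho$-model has unimprovable *finite* positive mixtures at two different ratios (Theorem 4).

4/. Suppose that $\mathfrak K^+$ contains an unimprovable function, the populations are normal and have no outlying eigenvalues, and the limits $F_0$ and $y$ are approached at the rate $1/n$. Then this function can be estimated with error $n^{-1+o(1)}$ and with no smoothing parameter (Theorem 5).

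We do not classify unimprovable mixtures with weights of both signs.

The function $\Gamma^{\rm opt}$ was also obtained by Ledoit and Péché [2]. The optimality of (2) reflects the conjugacy of the Wishart prior; see [3], and see [4] for the characterization of conjugate priors by linear Bayes rules. The closest recent results known to us concern regression. Conditions for the optimality of a single ridge are given in [5], and the optimal rule in a spiked model is built from finitely many ridge steps in [6]. Theorem 3 was suggested by the one-dimensional theory of Thorin and Bondesson [7], although its proof does not use that theory.

## Limit Spectra and Operator Monotone Functions

Let $\mathbb C^\pm$ be the open upper and lower half-planes. Let $\mathfrak O$ be the class of functions that are analytic off $(-\infty,0]$, real on $(0,\infty)$, and have non-negative imaginary part in $\mathbb C^+$. These are the operator monotone functions. A non-constant one increases strictly on $(0,\infty)$ and maps $\mathbb C^+$ into $\mathbb C^+$.

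For a spectrum $F$, denote

$$T_F(z)=\int\frac{u}{z-u}\,dF(u).$$

Values at real points are limits from $\mathbb C^+$. By the Nevanlinna representation, a function $T$ has this form exactly when it is analytic on the Riemann sphere outside a segment of $(0,\infty)$, is real on the rest of the real axis, maps $\mathbb C^-$ into $\mathbb C^+$, and satisfies $T(\infty)=0$, $T(0)=-1$. We write $T_y$ for $T_{F_y}$, including $y=0$. Then

$$u\,\Gamma^{\rm opt}(u)=1+y\,(1+2\,\mathrm{Re}\,T_y(u)).\tag{4}$$

The known facts that we need are collected in one lemma.

LEMMA 1.

1/. ([8, Chapters 6, 7].) *The functions of $\mathfrak O$ are those of the form*

$$\psi(v)=\psi(1)+\int_{[0,\infty]}e_a(v)\,d\sigma(a),\qquad e_a(v)=\frac{(1+a)(v-1)}{v+a},\quad e_\infty(v)=v-1,\tag{5}$$

*with a finite measure $\sigma\ge0$. For $\Gamma\ge0$, the three conditions $\Gamma\in\mathfrak K^+$, $-\Gamma\in\mathfrak O$ and $u\Gamma(u)\in\mathfrak O$ are equivalent.*

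2/. ([9], [10, Section 4].) *Let $H$ be analytic in $\mathbb C^+$ and let $\beta>0$. Suppose that $\mathrm{Im}\,H(v)\le\beta\,\mathrm{Im}\,v$ and that $H(is)/(is)\to\beta$ as $s\to+\infty$. Then $H$ maps $\{v\in\mathbb C^+:H(v)\in\mathbb C^+\}$ bijectively onto $\mathbb C^+$. The inverse $\omega$ extends to a continuous one-to-one map of $\mathbb C^+\cup\mathbb R$ into itself. In particular, for real $u$ and $v\in\mathbb C^+$, the equalities $H(v)=u$ and $v=\omega(u)$ are equivalent.*

3/. ([1, Lemmas 5.1, 5.2], [11].) *Let $F_0$ be supported in $[c_1,c_2]$ and let $0<y<1$. Then $F_y$ is supported in $[c_1(1-\sqrt y)^2,c_2(1+\sqrt y)^2]$, and $T_y$ is continuous on $\mathbb C^+\cup\mathbb R$. The function $H_y(x)=x(1+yT_0(x))$ satisfies the conditions of statement 2. If $x_y$ is its inverse, then*

$$T_y(z)=T_0(x_y(z)),\qquad z\in\mathbb C^+.\tag{6}$$

*Moreover,*

$$\int u^{-1}dF_y=\frac{\Lambda_{-1}}{1-y},\qquad\int u^{-2}dF_y=\frac{\Lambda_{-2}}{(1-y)^2}+\frac{y\Lambda_{-1}^2}{(1-y)^3}.$$

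**Remark 1.** Expanding (6) at infinity shows that the $j$th moment of $F_y$ is $\Lambda_j$ plus $y$ times a polynomial in $y,\Lambda_1,\dots,\Lambda_{j-1}$. Hence $F_y$ and $y$ determine $F_0$. Also, $F_y$ is weakly continuous in $(F_0,y)$ when $0\le y<1$ and $F_0$ is supported in a fixed segment.

**Remark 2.** For smooth $\varphi$, define

$$\ell(\varphi;F,y)=(1-y)\int\frac{\varphi(u)}u\,dF(u)+y\iint\frac{\varphi(u)-\varphi(u')}{u-u'}\,dF(u)\,dF(u').$$

Symmetrizing $\int\varphi(u)\,\mathrm{Re}\,g(u+i\varepsilon)\,dF_y(u)$ and letting $\varepsilon\to0$, we obtain

$$\int\varphi\,\Gamma^{\rm opt}dF_y=\ell(\varphi;F_y,y).\tag{7}$$

The choices $\varphi=1$ and $\varphi=1/u$ give

$$\int\Gamma^{\rm opt}dF_y=\Lambda_{-1},\qquad(1-y)\int u^{-1}\Gamma^{\rm opt}dF_y=\Lambda_{-2}.\tag{8}$$

## Hyperbolic Spectra

We call a spectrum $F$ *hyperbolic with the field* $k\in\mathfrak O$ if $T_F$ is continuous on $\mathbb C^+\cup\mathbb R$ and

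$$1+2\,\mathrm{Re}\,T_F(u)=k(u)\quad\text{on the support of }F.\tag{9}$$

Such an $F$ has a continuous density, so its field is unique. The proof of Lemma 2 shows that $F$ is the logarithmic equilibrium distribution for the weight $e^{-V}$, where $uV'(u)=k(u)+1$. The weights with $uV'\in\mathfrak O$ are Bondesson's hyperbolically completely monotone functions [7], which explains the name.

To describe these spectra, take $0<v_0<v_1$ and put $r=\sqrt{v_1(v_1-v_0)}$. Define the Joukowski map

$$J(v)=v\,\frac{v-v_0}{v-v_1}=v+v_1-v_0+\frac{r^2}{v-v_1}.$$

The disc $D=\{|v-v_1|<r\}$ contains $v_0$, and its closure lies in the right half-plane. The function $J$ maps $D$ conformally onto the complement in the sphere of $[u_1,u_2]$, where $u_{1,2}=2v_1-v_0\mp2r$. A point of $\mathbb C^+$ goes to $\mathbb C^-$ exactly when it lies in $D$. Every segment of $(0,\infty)$ arises once, with

$$v_0=\sqrt{u_1u_2},\qquad v_1=(\sqrt{u_1}+\sqrt{u_2})^2/4.$$

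Suppose that $\psi\in\mathfrak O$ takes the values $-1$ and $0$, and define $v_0,v_1$ by

$$\psi(v_0)=-1,\qquad\psi(v_1)=0.\tag{10}$$

By the description of the functions $T_F$ above, there is a spectrum $F^\psi$ such that

$$T_{F^\psi}(J(v))=\psi(v),\qquad v\in D.\tag{11}$$

Its support is $[u_1,u_2]$, and its density is continuous and positive on $(u_1,u_2)$.

LEMMA 2. *A hyperbolic spectrum with the field $k\in\mathfrak O$ exists if and only if*

$$k(0+)<-1,\qquad k(\infty)>1,\tag{12}$$

*and it is then unique. The hyperbolic spectra are exactly the spectra $F^\psi$. The field of $F^\psi$ satisfies $k(0+)=\psi(0+)$.*

Proof. Fix $0<v_0<v_1$. The function $J$ maps $(-\infty,0]$ into itself. So for $z\notin(-\infty,0]$, the roots $v,v^*$ of $J(v)=z$ lie off this half-line, and for any $\psi\in\mathfrak O$ we can define

$$L\psi(z)=\psi(v)+\psi(v^*)-\psi(v_0).$$

We have $v+v^*=v_0+z$ and $vv^*=v_1z$. Therefore $L$ leaves linear functions unchanged, and

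$$L\Big[\frac1{v+a}\Big]=\text{const}+\frac{b'(a)}{z+b(a)},\qquad b(a)=\frac{a(a+v_0)}{a+v_1}.\tag{13}$$

Thus $Le_a$ is a constant plus $(1+a)^2(1+b(a))^{-2}b'(a)\,e_{b(a)}$. The constant and the coefficient are continuous on $[0,\infty]$, the coefficient is positive there, and $b$ is a homeomorphism of $[0,\infty]$. By (5), $L$ maps $\mathfrak O$ onto $\mathfrak O$.

As $z\to0+$, the two roots tend to $0+$ and $v_0$, so $L\psi(0+)=\psi(0+)$. On $\partial D$ we have $v^*=\bar v$, and hence

$$L\psi(J(v))=2\,\mathrm{Re}\,\psi(v)-\psi(v_0).\tag{14}$$

Under (10), this shows that $F^\psi$ is hyperbolic with the field $L\psi$.

Next let $k$ satisfy (12). We look for $v_0,v_1$ such that a solution $\psi\in\mathfrak O$ of $L\psi=k$ satisfies (10). Write $u_{1,2}=v_0e^{\mp s}$ and $\xi_s=\cosh s+\sinh s\cos\Theta$, where $\Theta$ is uniform on $[0,\pi]$. The harmonic measures of $[u_1,u_2]$ seen from $\infty$ and from $0$ are the laws of $v_0\xi_s$ and $v_0/\xi_s$. Integrating (14) against the harmonic measures of $D$ at $v_1$ and $v_0$ gives

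$$\mathbf E\,k(v_0\xi_s)=2\psi(v_1)-\psi(v_0),\qquad\mathbf E\,k(v_0/\xi_s)=\psi(v_0).$$

We need these expectations to equal $1$ and $-1$.

For each $s\ge0$, their sum vanishes at a unique $v_0=v_0(s)$, which is continuous in $s$. Put $f(s)=\mathbf E\,k(v_0\xi_s)=-\mathbf E\,k(v_0/\xi_s)$ at this point. Since $f(0)=0$, it suffices to show that $f$ exceeds 1 somewhere.

Let $s\to\infty$ along a sequence on which $v_0(s)\to v_*\in[0,\infty]$. Then $\xi_s\to\infty$ almost surely, while $\mathbf E\,\xi_s^{-1}=1$. By (5) and (12), the negative and positive parts of $k$ are at most $K/u$ and $Ku$ for some $K$. Fatou's lemma gives

$$\liminf f\ge k(\infty)-K/v_*\ \text{ if }v_*>0,\qquad\liminf f\ge-k(0+)-Kv_*\ \text{ if }v_*<\infty.$$

One of these bounds exceeds 1 if $v_*\in\{0,\infty\}$ or if $k$ is unbounded. In the remaining case, $f\to k(\infty)>1$ by bounded convergence. So $k$ is the field of some $F^\psi$.

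Finally, let $F$ be any hyperbolic spectrum with the field $k$. The function $T_F$ decreases strictly on each interval outside the support. It is therefore less than $-1$ at the lowest point of the support and positive at the highest point. This proves (12).

Uniqueness follows by the usual argument of potential theory [12]. The function $k-1-2\,\mathrm{Re}\,T_F$ vanishes on the support and increases strictly on each complementary interval. Hence the support has no gaps, and this function is negative to its left and positive to its right. After division by $u$, it is the derivative of

$$U_F(u)=V(u)-2\int\log|u-u'|\,dF(u').$$

So $U_F$ takes its minimum at every point of the support. If $F^*$ has the same field, then

$$0\le\int(U_F-U_{F^*})\,d(F^*-F)=2\iint\log|u-u'|\,d(F^*-F)(u)\,d(F^*-F)(u').$$

The logarithmic kernel is strictly negative definite on compactly supported measures of total mass zero with bounded density. Thus $F^*=F$. In particular, $F$ is the spectrum $F^\psi$ constructed above. $\square$

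LEMMA 3. *Suppose that spectra $F^{\psi_j}$, supported in a fixed segment of $(0,\infty)$, converge weakly to a spectrum $F$ that is not a point mass. Then $F=F^\psi$, where $\psi$ is the pointwise limit of a subsequence of $\psi_j$.*

Proof. Along a subsequence, the supports converge to a non-degenerate segment. The corresponding points $v_0,v_1$ then have distinct positive limits. The measures in (5) satisfy

$$\int(e_a(v_1)-e_a(v_0))\,d\sigma_j(a)=1,$$

and the integrand has a positive lower bound independent of $a$ and $j$. Hence the masses of $\sigma_j$ and the numbers $\psi_j(1)$ are bounded. A further subsequence of $\psi_j$ converges locally uniformly to some $\psi\in\mathfrak O$, and (10) and (11) pass to the limit. $\square$

## Populations with a Prescribed Unimprovable Estimator

For $\Gamma\in\mathfrak K^+$, put $k(u)=(u\Gamma(u)-1)/y$. By Lemma 1, this identifies $\mathfrak K^+$ with the set of $k\in\mathfrak O$ such that $1+yk\ge0$. By (4), $\Gamma$ is unimprovable exactly when $F_y$ is hyperbolic with the field $k$. Lemma 2 supplies the only candidate for $F_y$. What has to be proved is that this candidate is the sample spectrum of some population.

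THEOREM 1. *Let $0<y<1$. A function $\Gamma\in\mathfrak K^+$ is unimprovable for some spectrum $F_0$ if and only if*

$$\lim_{u\to0}u\Gamma(u)<1-y,\qquad\lim_{u\to\infty}u\Gamma(u)>1+y.\tag{15}$$

*This spectrum is unique and is found as follows. Let $F^\psi$ have the field $k$, and put*

$$X(v)=\frac{J(v)}{1+y\psi(v)}.$$

*Then every point of $\mathbb C^-$ equals $X(v)$ for exactly one $v\in\mathbb C^+$, and for this $v$*

$$T_0(X(v))=\psi(v).\tag{16}$$

Proof. Conditions (15) and (12) coincide. Necessity and uniqueness therefore follow from Lemma 2 and Remark 1.

Assume (15). Since $\psi(0+)=k(0+)\ge-1/y$, the function $1+y\psi$ is positive on $(0,\infty)$. By Lemma 1,

$$S(v)\stackrel{\rm def}=\frac{1+y\psi(v)}v=c'+\int\frac{d\sigma(a)}{v+a}$$

with $c'\ge0$ and $\sigma\ge0$. Partial fractions give

$$W(v)\stackrel{\rm def}=\frac1{X(v)}=S(v)\,\frac{v-v_1}{v-v_0}=\frac{\beta}{v_0-v}+c'+\int\frac{a+v_1}{a+v_0}\,\frac{d\sigma(a)}{v+a},$$

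where $\beta=(v_1-v_0)S(v_0)>0$. The substitution $\zeta=1/(v_0-v)$ is an automorphism of $\mathbb C^+$. In this variable, $W$ is $\beta\zeta$ plus a function that has non-positive imaginary part and is bounded near $\zeta=\infty$. By statement 2 of Lemma 1, each $w\in\mathbb C^+$ equals $W(v)$ for exactly one $v=\nu(w)\in\mathbb C^+$.

The function $W$ has a simple pole at $v_0$ and vanishes at $v_1$. On $(v_0,v_1]$,

$$W'(v)=S'(v)\,\frac{v-v_1}{v-v_0}+S(v)\,\frac{v_1-v_0}{(v-v_0)^2}>0 .$$

Thus $W$ maps $[v_0,v_1]$ onto the arc $[-\infty,0]$ of the sphere and is locally univalent at each point of this segment. Its local inverses carry $\mathbb C^+$ into $\mathbb C^+$, so they agree with $\nu$. Consequently, $\nu$ continues analytically, with real values, across a neighbourhood of $[-\infty,0]$.

Now put $T(x)=\psi(\nu(1/x))$. This function maps $\mathbb C^-$ into $\mathbb C^+$ and continues with real values across a neighbourhood of $[-\infty,0]$. Also $T(\infty)=\psi(v_1)=0$ and $T(0)=\psi(v_0)=-1$. Hence $T=T_0$ for some spectrum $F_0$, and (16) holds.

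For $v\in\mathbb C^+$ near $v_1$, both $X(v)$ and $J(v)$ lie in $\mathbb C^-$, and (16) gives $H_y(X(v))=J(v)$. Applying (6) to the conjugate points, we obtain $T_y(J(v))=\psi(v)$. Therefore $F_y=F^\psi$. $\square$

**Remark 3.** If (3) is unimprovable, then (7) with $\varphi=\Gamma$, together with (8), gives

$$R^{\rm opt}=y\int g(-b)^2\,d\mu(b).$$

**Remark 4.** In the proof, $1+yT_0(1/w)=wJ(\nu(w))$. The map $\nu$ into the sphere is continuous and one-to-one up to the real axis, and $\nu(0)=v_1$. So $T_0$ is locally bounded except at one point at most, namely where $\nu=\infty$. In particular, no function of $\mathfrak K^+$ is unimprovable for a spectrum with two or more atoms. The same holds for the autoregressive matrices $\Sigma_{ij}=q^{|i-j|}$, $0<|q|<1$, whose limit density is unbounded at both ends.

**Example 1.** A single ridge $\alpha/(u+b)$ with $b>0$ satisfies (15) if and only if $\alpha>1+y$. These are exactly the functions (2). By uniqueness, the $\rho$-model is the only case in which a non-constant single ridge is unimprovable. A constant $c>0$ corresponds to the point mass at $1/c$.

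**Example 2.** The estimator $cI+\alpha C^{-1}$ with $c>0$ and $\alpha\ge0$ satisfies (15) if and only if $\alpha<1-y$. Here $k$ is linear, so $\psi=k$. Equation (16) becomes

$$cx\,T_0(1+yT_0)=(1+T_0)(1-\alpha+yT_0).$$

For $\alpha>0$ this is the equation of the limit spectrum of a matrix beta distribution, scaled by $1/c$.

Theorem 1 shows that a bounded function of $\mathfrak K^+$ becomes unimprovable for some population after any linear shrinkage towards a positive constant. No other bounded non-negative continuous function has this property.

THEOREM 2. *Let $0<y<1$, and let $\Gamma\ge0$ be bounded and continuous on $(0,\infty)$. The following statements are equivalent.*

1/. *$\Gamma(u)=\int_{t\ge0}(1+tu)^{-1}d\eta(t)$, where $\eta$ is bounded and non-decreasing.*

2/. *For all $c>0$ and $\varepsilon>0$, the function $c+\varepsilon\Gamma$ is unimprovable for some spectrum.*

3/. *For each $c>0$, this holds along some sequence $\varepsilon\to0+$.*

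Proof. Statement 1 implies statement 2 by Theorem 1, and statement 2 implies statement 3. Assume statement 3. We show that $\Gamma$ continues analytically from each interval

$$I_c=\big((1-\sqrt y)^2/c,\ (1+\sqrt y)^2/c\big)$$

to $\mathbb C^+$, with non-positive imaginary part. Rescaling $\Sigma$, we may take $c=1$.

Let $G_\varepsilon$ be the limit spectrum of $\Sigma^{-1}$ for a population for which $1+\varepsilon\Gamma$ is unimprovable, and let $\bar p=\Lambda_{-1}$ be its mean. By (8) and Lemma 1,

$$\bar p=1+O(\varepsilon),\qquad\Lambda_{-2}=(1+O(\varepsilon))\Lambda_{-1}.$$

So the variance of $G_\varepsilon$ is $O(\varepsilon)$. Along a subsequence, $(\bar p-1)/\varepsilon$ tends to a number $A$, and the measures $\varepsilon^{-1}(p-\bar p)^2dG_\varepsilon(p)$ tend vaguely to a finite measure $\lambda$ on $[0,\infty)$.

Fix $u\in I_1$. The equation $H_y(1/m)=u$ reads

$$um=1-y+y\int\frac p{p-m}\,dG_\varepsilon(p).\tag{17}$$

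Its limit is equivalent to $um^2-(u+1-y)m+1=0$, which has a root $m_0\in\mathbb C^-$. By the Hurwitz theorem, (17) has a root $m_\varepsilon\to m_0$. Lemma 1 gives $1+yT_y(u)=um_\varepsilon$. This number is not real, so $u$ belongs to the support of $F_y$.

Put $w_\varepsilon(p)=yp/(u|p-m_\varepsilon|^2)$. The imaginary and real parts of (17), with (4), give the formulas of [2]:

$$\int w_\varepsilon\,dG_\varepsilon=1,\qquad\int p\,w_\varepsilon\,dG_\varepsilon=\Gamma^{\rm opt}(u)=1+\varepsilon\Gamma(u).$$

It follows that

$$1+\varepsilon\Gamma(u)-\bar p=\int\frac{w_\varepsilon(p)-w_\varepsilon(\bar p)}{p-\bar p}\,(p-\bar p)^2\,dG_\varepsilon(p).$$

We have $u|p-m_0|^2=Q(p,u)$, where $Q(p,u)=(p-1)(pu-1)+yp$. The divided difference therefore tends to $(1-pu)/Q(p,u)$. The convergence is uniform in $p\ge0$, and the limit vanishes as $p\to\infty$. Thus

$$\Gamma(u)=A+\int\frac{1-pu}{Q(p,u)}\,d\lambda(p),\qquad u\in I_1.$$

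For $p\ge0$, the denominator has no zeros $u$ in $\mathbb C^+\cup I_1\cup\mathbb C^-$. The integrand is bounded in $p$, locally uniformly in this region, and its imaginary part is $-yp^2\,\mathrm{Im}\,u/|Q|^2$. This gives the required continuation.

The intervals $I_c$ overlap and cover $(0,\infty)$, so their continuations agree and $-\Gamma\in\mathfrak O$. By Lemma 1, $\Gamma$ has the form (3). Boundedness gives $\int b^{-1}d\mu(b)<\infty$, and the substitution $t=1/b$ yields statement 1. $\square$

The passage to the measure $\lambda$ follows the familiar derivation of a Lévy measure; compare the free Lévy–Khintchine formula in [13].

## Dependence on the Sample Size

Now we fix the population and vary $y$. Let $Y(F_0)$ be the set of $y\in(0,1)$ at which some function of $\mathfrak K^+$ is unimprovable. By (4) and Lemma 2,

$$y\in Y(F_0)\iff F_y=F^\psi\ \text{ with }\ 1+y\psi\ge0\text{ on }(0,\infty).\tag{18}$$

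LEMMA 4. *Let $0\le y<y'<1$, and let $F_y=F^\psi$ with $1+y\psi\ge0$. If $y=0$, assume also that $\psi$ is bounded above on $(0,\infty)$. Then $y'\in Y(F_0)$.*

Proof. The assertions of Theorem 1 about $X$ hold also for $y=0$, by (11). Define

$$h(v)=\frac{1+y'\psi(v)}{1+y\psi(v)},\qquad Z(v)=J(v)h(v)=X(v)(1+y'\psi(v)).$$

The function $h$ belongs to $\mathfrak O$, is non-constant and bounded above, and satisfies $h(v_1)=1$. By Lemma 1,

$$h(v)=\beta-\int_{[0,\infty)}\frac{d\sigma(a)}{v+a},\qquad\beta=h(\infty)>1,\quad\sigma\ge0.\tag{19}$$

With $b(a)$ from (13), we have

$$\frac{J(v)}{v+a}=1-\frac{b(a)}{v+a}+\frac{r^2}{(v_1+a)(v-v_1)}.$$

Therefore

$$Z(v)=\beta(v+v_1-v_0)+\frac{r^2}{v-v_1}-\int\Big(1-\frac{b(a)}{v+a}\Big)d\sigma(a).$$

The integral converges because $0\le a-b(a)\le v_1-v_0$. We see that $\mathrm{Im}\,Z(v)\le\beta\,\mathrm{Im}\,v$, and $Z(is)/(is)\to\beta$ by (19). Let $\omega$ be the inverse of $Z$ given by Lemma 1. We shall prove that $F_{y'}$ is hyperbolic with the field

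$$\tilde k(z)=\psi(\omega(z))+T_{y'}(z)+1,\qquad z\in\mathbb C^+.\tag{20}$$

First we show that $\omega(u)\notin(-\infty,0]$ for $u>0$. If $z\in\mathbb C^+$ and $v=\omega(z)$, then

$$v\cdot h(v)=z\cdot\frac{v-v_1}{v-v_0}.$$

All four factors lie in $\mathbb C^+$, so the sums of their arguments on the two sides are equal. Suppose that $z\to u>0$ and $\omega(u)\le0$. The sum on the right tends to zero, and hence $\arg v\to0$. This forces $\omega(u)=0$ and $vh(v)\to uv_1/v_0>0$. However, for $\mathrm{Re}\,v>0$, formula (19) gives $\mathrm{Re}\,(vh(v))\le\beta\,\mathrm{Re}\,v\to0$. This contradiction proves the claim. In particular, $\tilde k$ is continuous up to $(0,\infty)$.

Let $u>0$, and suppose that $v=\omega(u)\in\mathbb C^+$. Then $X(v)=u/(1+y'\psi(v))\in\mathbb C^-$. By (16), $H_{y'}(\overline{X(v)})=u$, so $x_{y'}(u)=\overline{X(v)}$. It follows that $T_{y'}(u)=\overline{\psi(v)}$, which is not real, and that

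$$\tilde k(u)=1+2\,\mathrm{Re}\,T_{y'}(u).\tag{21}$$

Conversely, suppose that $T_{y'}(u)$ is not real. Then $x_{y'}(u)=u/(1+y'T_{y'}(u))\in\mathbb C^+$. Its conjugate equals $X(v)$ for some $v\in\mathbb C^+$. By (16), $Z(v)=u$, so $\omega(u)=v\in\mathbb C^+$.

Thus (21) holds wherever the density of $F_{y'}$ is positive, and by continuity it holds on the whole support. At every $u>0$ where the density vanishes, $\omega(u)$ is positive and both $\psi(\omega(u))$ and $T_{y'}(u)$ are real. So $\tilde k$ is real on $(0,\infty)$ and continues by reflection.

On approach to $(-\infty,0]$ or to infinity, we have $\mathrm{Im}\,\tilde k\ge\mathrm{Im}\,T_{y'}\to0$. The minimum principle now shows that $\tilde k\in\mathfrak O$.

It remains to check that $1+y'\tilde k\ge0$. For small $u>0$, the point $v=\omega(u)$ is positive. If $1+y'\psi(v)\le0$, then $\psi(v)<-1$, so $v<v_0$ and $J(v)>0$. This would give $u=J(v)h(v)\le0$. Hence $1+y'\psi(\omega(u))>0$. Since $T_{y'}(0)=-1$, formula (20) gives $1+y'\tilde k(0+)\ge0$, and $\tilde k$ is increasing. $\square$

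THEOREM 3. *For every spectrum $F_0$, the set $Y(F_0)$ is empty, or is an interval $[y_*,1)$ with $0<y_*<1$, or is the whole interval $(0,1)$. The last case occurs if and only if $F_0$ is hyperbolic or is a point mass.*

Proof. By (18) and Lemma 4, $y\in Y(F_0)$ implies $[y,1)\subset Y(F_0)$. By (18), Remark 1 and Lemma 3, the set $Y(F_0)$ is closed in $(0,1)$. This proves the first assertion.

Suppose that $Y(F_0)=(0,1)$. The hyperbolic spectra $F_y$ tend to $F_0$ as $y\to0$. By Lemma 3, $F_0$ is hyperbolic or is a point mass.

Conversely, a constant is unimprovable for a point mass at every $y$. Let $F_0=F^\psi$ and fix $y'\in(0,1)$. The functions $\psi_j(v)=\psi(v/(1+v/j))$ belong to $\mathfrak O$ and are bounded above. For large $j$ they take the values $-1$ and $0$, at points tending to $v_0$ and $v_1$. Hence $F^{\psi_j}\to F_0$, with supports in a fixed segment.

By Lemma 4 with $y=0$, the sample spectrum of $F^{\psi_j}$ at the ratio $y'$ has the form $F^{\chi_j}$ with $1+y'\chi_j\ge0$. These spectra tend to $F_{y'}$. Lemma 3 and (18) give $y'\in Y(F_0)$. $\square$

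**Example 3.** Subject to (12), the fields

$$A+Bu-B'/u,\qquad A+B\log u,\qquad A+Bu^s\qquad(B,B'\ge0,\ \ 0<s\le1)$$

give populations with $Y(F_0)=(0,1)$. The first family contains the Marchenko–Pastur laws with ratio below 1 ($B'=0$) and the $\rho$-model ($B=0$). The second corresponds to log-normal weights. The change $u\mapsto1/u$ replaces the field $k(u)$ by $-k(1/u)\in\mathfrak O$. So the property $Y(F_0)=(0,1)$ is preserved when $\Sigma$ is replaced by $\Sigma^{-1}$.

Call (3) a *finite mixture* if $\mu$ has finite support. By Theorem 1, finite mixtures with any number of terms can be unimprovable. The next result singles out the $\rho$-model among the resulting populations.

THEOREM 4. *Let $y<y'$ belong to $Y(F_0)$. If the function of $\mathfrak K^+$ that is unimprovable at $y'$ is a finite mixture, then $F_0$ is a $\rho$-model or a point mass.*

Proof. We use the notation of Lemma 4. The field (20) is rational, so it is real on the negative axis apart from its poles. The function $T_{y'}$ is also real there. Since $\psi$ maps $\mathbb C^+$ into $\mathbb C^+$ and $\omega$ is continuous, $\omega$ must be real on $(-\infty,0]$. We have already seen that it is positive on some interval $(0,\delta)$.

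By reflection, $\omega$ is analytic across $(-\infty,\delta)$. The inequality $\mathrm{Im}\,\omega(z)\ge\mathrm{Im}\,z/\beta$ gives $\omega'\ge1/\beta$ there. The image of this interval therefore contains $(-\infty,0]$.

Consequently, $Z$ and $h=Z/J$ continue analytically, with real values, across $(-\infty,0)$. The measure in (19) is then concentrated at zero, so $h(v)=\beta-s/v$ with $s>0$. We find that

$$1+y\psi(v)=\frac{y'-y}{y'-yh(v)}=\frac{(y'-y)\,v}{(y'-y\beta)\,v+ys}.$$

The function $\Gamma$ that is unimprovable at $y$ satisfies $u\Gamma(u)=L(1+y\psi)(u)$. By (13) and Lemma 2, this is a linear fractional function vanishing at zero. So $\Gamma$ is a single ridge or a constant, and Example 1 completes the proof. $\square$

**Remark 5.** Let a finite mixture satisfy (15) and be neither a single ridge nor a constant. By Theorems 3 and 4, its population has $Y(F_0)=[y,1)$, and at every larger ratio the unimprovable mixture is no longer finite. Thus every $y_*\in(0,1)$ occurs in Theorem 3. Remark 4 gives examples with $Y(F_0)$ empty.

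## Estimators without a Smoothing Parameter

Let $F_{0n}$ and $\widehat F_n$ be the eigenvalue distribution functions of $\Sigma$ and $C$. The risk estimator of [1] is

$$\widehat R_n(\Gamma)=\widehat\Lambda_{-2}-2\,\ell(\Gamma;\widehat F_n,n/N)+\int\Gamma^2d\widehat F_n,$$

where the first term does not depend on $\Gamma$. It has no minimum over all smooth functions, and for that reason a smoothing parameter is introduced in [1]. In the class $\mathfrak K^+$ no such parameter is needed.

THEOREM 5. *Let $\Gamma_0\in\mathfrak K^+$ be unimprovable for $(F_0,y)$. Suppose that the populations are normal, that the extreme eigenvalues of $\Sigma$ tend to the extreme points of the support of $F_0$, and that*

$$n/N=y+O(n^{-1}),\qquad\int|F_{0n}(u)-F_0(u)|\,du=O(n^{-1}).$$

*Then, for $N>n$, the function $\widehat R_n$ almost surely attains its minimum on $\mathfrak K^+$. For any minimizer $\widehat\Gamma$ and every $\theta>0$,*

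$$\|\widehat\Gamma(C)-\Gamma_0(C)\|=O_P(n^{-1+\theta}),\qquad R(\widehat\Gamma)-R^{\rm opt}=O_P(n^{-2+\theta}),$$

*where the norm is the spectral norm.*

Proof. The functions of $\mathfrak K^+$ do not increase, so $\ell(\Gamma;\widehat F_n,n/N)\le\int u^{-1}\Gamma\,d\widehat F_n$. Hence the inequality $\widehat R_n(\Gamma)\le\widehat R_n(0)$ implies

$$\int\Gamma^2d\widehat F_n\le4\int u^{-2}d\widehat F_n.$$

This bounds $\Gamma$ at the largest eigenvalue of $C$. By (3), it then bounds $\Gamma$ on compact subsets of $\mathbb C\setminus(-\infty,0]$. The minimum exists by Montel's theorem.

By Lemma 2, the support of $F_y$ is a segment $[u_1,u_2]$, inside which the density is positive. We use two results of Bai and Silverstein. First, the extreme eigenvalues of $C$ tend to $u_1$ and $u_2$ [14, Theorem 1.1 and its corollary]. Thus, with probability tending to one, the bounds on $\widehat\Gamma$ just obtained are uniform in $n$.

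Second, let $\widehat g_n(z)=\int(z-u)^{-1}d\widehat F_n(u)$, and let $g^{(n)}$ be the function $g$ computed from $(F_{0n},n/N)$. Then $\widehat g_n-g^{(n)}=O_P(n^{-1})$ uniformly on each horizontal segment in the open first quadrant [15, Lemma 1.1]. Centring a normal sample only replaces $N$ by $N-1$ and rescales $\Sigma$ by $(N-1)/N$.

Our assumptions change $H_y$ by $O(n^{-1})$ on compact subsets of $\mathbb C^+$. Since $H_y'(x_y(z))\ne0$, Rouché's theorem and (6) give $g^{(n)}-g=O(n^{-1})$ on the same segments.

Fix $\theta\in(0,1)$. For small $\varepsilon>0$, consider the rectangle

$$\Pi=\{z:\ u_1-\varepsilon\le\mathrm{Re}\,z\le u_2+\varepsilon,\ |\mathrm{Im}\,z|\le\varepsilon^2\}.$$

On its horizontal sides, $\widehat g_n-g=O_P(n^{-1})$. Each vertical side is the middle line of a rectangle of length $\varepsilon$ and height $2\varepsilon^2$. With probability tending to one, $\widehat g_n-g$ is analytic and uniformly bounded in that rectangle, and it is $O_P(n^{-1})$ on the long sides. The harmonic measure of the short sides, seen from the middle line, tends to zero with $\varepsilon$. For sufficiently small $\varepsilon$, the two-constants theorem therefore gives

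$$\sup_{\partial\Pi}|\widehat g_n-g|=O_P(n^{-1+\theta}).\tag{22}$$

Put $\Delta=\widehat\Gamma-\Gamma_0$ and $d^2=\int\Delta^2dF_y=R(\widehat\Gamma)-R^{\rm opt}$. Let $M$ be the supremum of $|\Delta|$ over the complex $2\varepsilon$-neighbourhood of $[u_1,u_2]$. The definition of $\widehat\Gamma$ gives

$$\int(\Delta^2+2\Gamma_0\Delta)\,d\widehat F_n-2\,\ell(\Delta;\widehat F_n,n/N)\le0.$$

By (7), the same expression with $(F_y,y)$ in place of $(\widehat F_n,n/N)$ equals $d^2$. All the integrands, including the divided difference, are analytic and $O(M)$ when their arguments lie in $\Pi$. Cauchy's formula and (22) yield

$$d^2\le O_P(n^{-1+\theta})\,M.\tag{23}$$

Finally, expand $\Delta$ in the orthonormal Legendre polynomials of $[u_1+\varepsilon,u_2-\varepsilon]$. The density of $F_y$ is bounded below on this segment, so the coefficients are $O(d)$. The uniform bound on $\Delta$ shows that the $j$th coefficient is also $O(q^{-j})$, where $q>1$ does not depend on small $\varepsilon$. It is therefore $O(d^{1-\theta}q^{-\theta j})$.

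On the neighbourhood defining $M$, the $j$th polynomial is $O(\sqrt{j+1}\,q_\varepsilon^j)$, where $q_\varepsilon\to1$ as $\varepsilon\to0$. Choose $\varepsilon$ so that $q_\varepsilon<q^\theta$. Summing the series gives $M=O(d^{1-\theta})$. With (23), we obtain $d^{1+\theta}=O_P(n^{-1+\theta})$.

With probability tending to one, $\|\Delta(C)\|\le M$. Since $\theta$ is arbitrarily small, both assertions follow. $\square$

**Corollary.** Let $F_0$ be hyperbolic. For every $y\in(0,1)$, under the sampling assumptions of Theorem 5, the minimizer of $\widehat R_n$ over $\mathfrak K^+$ satisfies $R(\widehat\Gamma)-R^{\rm opt}=O_P(n^{-2+\theta})$ for each $\theta>0$.
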